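# GENERIC REGULARITY AND FINITENESS OF STATIONARY POINTS FOR A NONSMOOTH ELLIPTIC OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems with a Tikhonov term and pointwise control bounds for the equation $-\Delta y+\lambda\max(0,y)=u+f$. The domain is smooth and bounded in $R^N$, $N\ge2$, and the Dirichlet data have zero as a regular value. We prove that for an open, dense, and prevalent set of sources $f\in L^\infty$ there are only finitely many stationary points, that each is nondegenerate, and that each stationary state has nonvanishing gradient on its zero set. For these sources the Karush–Kuhn–Tucker (KKT) conditions are necessary and satisfy a global Lipschitz error bound. If $N\le3$, the local minimizers are exactly the KKT points that pass an explicit second order test. An example shows that such sources need not be dense in $C^2$.

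**Key words.** optimal control, nonsmooth equation, optimality conditions, generic regularity, free boundary

**AMS subject classifications.** 49K20, 49K40, 35R35, 60G15

## 1. Introduction.

Our subject is the problem

$$
\begin{aligned}
&\text{minimize}\quad \mathcal J(u)=\frac12\int_\Omega (y-y_d)^2dx+\frac\alpha2\int_\Omega(u-u_d)^2dx\\
&\text{subject to}\quad -\Delta y+\lambda y^+=u+f\ \text{ in }\Omega,\qquad y=g\ \text{ on }\Gamma,\\
&\hphantom{\text{subject to}\quad} u\in U=\{u\in L^2(\Omega)\mid a\le u\le b\},
\end{aligned}\tag{1.1}
$$

where $y^+=\max(0,y)$. The following assumptions hold throughout.

- $\Omega\subset R^N$, $N\ge2$, is a bounded domain with smooth boundary $\Gamma$, and $\alpha,\lambda>0$.
- $u_d,f\in L^\infty(\Omega)$, and $y_d\in L^\kappa(\Omega)$ with $\kappa\ge2$, $\kappa>N/2$.
- $a<b$ a.e., and each bound is either in $L^\infty(\Omega)$ or identically infinite.
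- $g\in C^3(\Gamma)$ and $|g|+|\nabla_\Gamma g|>0$ on $\Gamma$.

The last condition holds for an open dense set of $g$, including all nonzero constants. It excludes $g\equiv0$. Chen [6] introduced (1.1) with $a=-\infty$ and $f=0$. The source does not enlarge her class of problems, since it amounts to adding $f$ to $u_d$ and to the bounds.

Let $P(p)$ be the pointwise projection of $u_d-p/\alpha$ onto $[a,b]$, and let $E(y)=1_{\{y>0\}}$. We call $(y,p,\chi)$ a *stationary point*, with control $u=P(p)$, if

$$
\begin{aligned}
-\Delta y+\lambda y^+&=P(p)+f, & y|_\Gamma&=g,\\
-\Delta p+\lambda\chi p&=y-y_d, & p|_\Gamma&=0,\\
0\le\chi&\le1, & \chi&=E(y)\ \text{ on }\{y\ne0\}.
\end{aligned}\tag{1.2}
$$

It is a *KKT point* if $\chi=E(y)$ a.e.; this is the continuous form of the system in [6]. A function $y\in C^1(\bar\Omega)$, or a stationary point with state $y$, is *regular* if

$$|y|+|\nabla y|>0\quad\text{on }\bar\Omega.\tag{1.3}$$

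The zero set of a regular state is null, so a regular stationary point is a KKT point.

Much of the theory of (1.1) rests on hypotheses about the unknown solution. For discretized problems, Chen proved that KKT points and local minimizers coincide *provided* the control-to-state map is differentiable at the point. In function space, Christof, Clason, Meyer, and Walther [8] showed that this differentiability means $|\{y=0\}|=0$, and derived stationarity systems that do without it. The second order theory of Nhu [14] assumes $|\{0<|y|<\delta\}|\le C\delta$. The explicit second order conditions of Nhu and Sang [15] assume that $\nabla y\neq0$ wherever $y$ meets a kink of the nonlinearity. This leaves a basic question: do such hypotheses hold for most data?

For smooth problems, questions of this kind are answered by the theorems of Sard and Smale [16, 17, 18]. Those theorems do not apply here. System (1.2) contains a step function of $y$, and its differentiability breaks down at the very states that one wants to exclude. In finite dimensions the answer is negative. If we minimize $(y-3)^2+u^2$ over real numbers with $y+y^+=u+f$, then for every $f\in(-3,-3/2)$ the minimizer has $y=0$ and is not a KKT point.

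Other genericity methods do not apply either. Variational principles, used in [9] for bang-bang problems, concern global minimizers only. The generic regularity theorems for free boundaries in [10, 11] use ordered families of solutions, and the stationary points of (1.1) carry no such order.

We prove that the answer for (1.1) is positive. With the other data fixed, there is an open, dense, and prevalent set $\mathcal O\subset L^\infty(\Omega)$ of sources for which *all* stationary points are regular and nondegenerate, and their number is finite (Theorem 3.1). For $f\in\mathcal O$ we obtain

$$
\begin{array}{c}
\text{local minimizer}\ \Rightarrow\ \text{stationary point}\ \Leftrightarrow\ \text{KKT point},\\[1ex]
\text{local minimizer}\ \Leftrightarrow\ \text{KKT point satisfying (4.2)}\ \Leftrightarrow\ \text{quadratic growth}\qquad(N\le3).
\end{array}
$$

We also obtain a global error bound and local superlinear convergence of Newton's method. We know of no earlier result giving regularity, or finiteness of the stationary set, for a dense set of data. The topology matters: Example 4.3 gives a $C^2$-open set of sources for which no global minimizer is a KKT point.

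The proof adds to $f$ a random function that is barely continuous. The feedback through $P(p)-\lambda y^+$ cannot cancel its oscillations, so all stationary states have very few nearly critical points. This step uses the idea of local nondeterminism [3] and is in the spirit of regularization by noise [5]. It follows that a state is determined, up to a small error, by its values at very few nodes. This is a state-dependent version of the determining nodes of [12]. A counting argument, modeled on Bulinskaya's lemma [2], then excludes degenerate zeros.

We fix some notation. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. For $0\le\chi\le1$, let $G_\chi=(-\Delta+\lambda\chi)^{-1}$ with zero boundary values, and put $G=G_0$. Since $|G_\chi v|\le G|v|$, the operators $G_\chi:L^t\to W^{2,t}$, $1<t<\infty$, are bounded uniformly in $\chi$. They act on measures by duality. We write $C^1_0$ for the functions in $C^1(\bar\Omega)$ that vanish on $\Gamma$.

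## 2. Differentiability.

This section reduces the KKT system to a fixed point equation and linearizes it at regular states.

For $0\le\eta\le1$, call $(y,p,\chi)$ *$\eta$-stationary* if it satisfies (1.2) with two relaxations: the differential equations hold up to residuals of maximum norm at most $\eta$, and $\chi=E(y)$ is required only on $\{|y|>\eta\}$.

LEMMA 2.1. (i) *For each $M$ there are $\beta\in(0,1)$ and $C,d>0$ such that, if $\|f\|_\infty\le M$, every $\eta$-stationary point satisfies*

$$\|\Delta y\|_\infty+\|y\|_{C^{1,\beta}}+\|p\|_{C^\beta}\le C,\qquad |y|+|\nabla y|\ge d\ \text{ where }\operatorname{dist}(\cdot,\Gamma)\le4d .$$

(ii) *If $f_k\to f$ in $L^\infty$ and $\eta_k\to0$, then any sequence of $\eta_k$-stationary points for $f_k$ has a subsequence along which $(y_k,p_k)$ converges in $C^1\times C$ to a stationary point for $f$.*

(iii) *Problem (1.1) has a global minimizer. Every $L^2$-local minimizer is the control of a stationary point.*

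*Proof.* (i) Since $|y^+-\chi y|\le\eta$, we may change $f$ and $y_d$ by uniformly bounded functions so that the residuals vanish and $y^+$ is replaced by $\chi y$. Put $u=P(p)$ and $u^0=P(0)$. Then $y=y^0+G_\chi(u-u^0)$ with $\|y^0\|_\infty\le C$. As $P$ is nonincreasing with Lipschitz constant $1/\alpha$,

$$\alpha\|u-u^0\|^2\le-(p,u-u^0)=-(y-y_d,y-y^0)\le\tfrac14\|y^0-y_d\|^2 .$$

Moreover $|u|\le C+|p|/\alpha\le C+C\,G(G|u|)$. Finitely many iterations bound $u$ in $L^\infty$, and elliptic regularity gives the first estimate. The second follows from it and the assumption on $g$.

(ii) Use the Arzelà–Ascoli theorem and a weak* limit of $\chi_k$.

(iii) Existence follows by the direct method. For stationarity we recall the standard argument [8, 15]. Replace $y^+$ by a smooth convex function $m_\epsilon(y)$ that equals $y^+$ for $|y|\ge\epsilon$. This changes every state by $O(\epsilon)$ and makes the cost Gâteaux differentiable. Given a local minimizer $\bar u$, add $\|u-\bar u\|^2$ to the cost and minimize over a small ball in $U$ around $\bar u$. The minimizers converge strongly to $\bar u$. Their first order conditions converge to (1.2), with $\chi$ a weak* limit of $m_\epsilon'(y_\epsilon)$. $\square$

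Let $y_g$ be the harmonic extension of $g$. For $y\in C(\bar\Omega)$ define

$$p(y)=G_{E(y)}(y-y_d),\qquad \Theta(y)=y_g+G\big(P(p(y))-\lambda y^+\big).$$

The states of the KKT points are the solutions of

$$y=\Theta(y)+Gf.\tag{2.1}$$

For a measurable set $S$ put $[S]=\|G1_{S\cap\Omega}\|_\infty$. This set function is monotone and subadditive.

LEMMA 2.2. (i) *If $y$ and $y'=y+z$ range over a bounded subset of $C(\bar\Omega)$, then*

$$\|p(y')-p(y)\|_\infty+\|\Theta(y')-\Theta(y)\|_{C^1}\le C\|z\|_\infty+C\big[\{|y|\le|z|\}\big].$$

(ii) *Let $Q$ be an axis-parallel cube of side $r\le1/2$. Then $[Q]\le Cr^2|\log r|$. If $y\in C^1(Q)$ and $|\partial_iy|\ge m>0$ on $Q$ for some $i$, then*

$$[Q\cap\{|y|\le\delta\}]\le C\delta m^{-1}r|\log r| .$$

(iii) *If $y\in C^1(\bar\Omega)$ and $|y|+|\nabla y|\ge d>0$ on $S\subset\bar\Omega$, then*

$$[S\cap\{|y'|\le\delta\}]+|S\cap\{|y'|\le\delta\}|\le C\delta$$

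*for all $\delta\ge0$ and all $y'$ in a $C^1$-neighborhood of $y$. The constant depends only on $\Omega$, $d$, $\|y\|_{C^1}$, and the modulus of continuity of $\nabla y$.*

*Proof.* We have

$$p(y')-p(y)=G_{E(y')}\big(z-\lambda(E(y')-E(y))p(y)\big),\tag{2.2}$$

and $E(y')=E(y)$ where $|y|>|z|$. This proves (i).

The Green function is at most $Ck(|x-x'|)$, where $k(t)=t^{2-N}\log(3\operatorname{diam}\Omega/t)$ is decreasing. Integration over $Q$ gives the first bound in (ii). For the second, note that $Q\cap\{|y|\le\delta\}$ meets each line in direction $i$ in length at most $2\delta/m$. Drop the $i$th coordinate of $x-x'$, which increases $k$, and integrate over a face of $Q$.

For (iii), extend $y$ and $y'$ to $R^N$ by a bounded extension operator. Cover $S$ by finitely many small cubes, on each of which $|y|$ or some $|\partial_iy|$ is bounded below, and argue as in (ii). $\square$

For regular $y$ let $\mu_y=dS/|\nabla y|$, where $dS$ is surface measure on $\{y=0\}\cap\Omega$. Let $\varphi\in C(\bar\Omega)$ vanish on $\Gamma$. Writing the zero sets locally as graphs and using a partition of unity, we see that $\int\varphi\,d\mu_y$ is continuous in $(y,\varphi)\in C^1\times C$, and that

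$$\frac{d}{dt}\int_\Omega\varphi\,E(y+tz)\,dx=\int\varphi z\,d\mu_{y+tz}\qquad(z\in C^1(\bar\Omega))\tag{2.3}$$

as long as $y+tz$ is regular. Taking $z=1$ and using Lemma 2.2(iii) shows that $\mu_y(\Omega)$ and $\|G\mu_y\|_\infty$ are locally bounded in $y$.

Let $\mathcal S(y)$ be the set of measurable $\iota:\Omega\to[0,1]$ with $\iota=1$ where $u_d-p(y)/\alpha\in(a,b)$ and $\iota=0$ where $u_d-p(y)/\alpha\notin[a,b]$. For regular $y$, $\iota\in\mathcal S(y)$, and $z\in C(\bar\Omega)$, define

$$\pi_yz=G_{E(y)}\big(z-\lambda p(y)z\,\mu_y\big),\qquad K_{y,\iota}z=-G\big(\alpha^{-1}\iota\,\pi_yz+\lambda E(y)z\big).$$

A regular stationary point is *nondegenerate* if, for every $\iota\in\mathcal S(y)$, the linearized equation $z=K_{y,\iota}z$ has only the solution $z=0$.

LEMMA 2.3. *Let $y$ be regular.*

(i) *There is a $C^1$-ball $\mathcal N$ around $y$, consisting of regular functions, such that for $y',y''\in\mathcal N$ and $\iota\in\mathcal S(y')$,*

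$$\|p(y')-p(y'')\|_\infty+\|\Theta(y')-\Theta(y'')\|_{C^1}\le C\|y'-y''\|_\infty,\qquad\|K_{y',\iota}z\|_{C^1}\le C\|z\|_\infty .$$

(ii) *Let $y_k\to y$ in $C^1$, $z_k\to z$ uniformly, and $\iota_k\to\iota$ weakly\*, where $\iota_k\in\mathcal S(y_k)$. Then $\iota\in\mathcal S(y)$ and $K_{y_k,\iota_k}z_k\to K_{y,\iota}z$ in $C^1$. If also $y_k=y+t_kz_k$ with $t_k>0$, then $(\Theta(y_k)-\Theta(y))/t_k$ has the same limit.*

*Proof.* Part (i) follows from Lemma 2.2 and the bound on $G\mu_{y'}$.

In (ii), $p_k=p(y_k)$ converges uniformly to $p=p(y)$, so $\iota\in\mathcal S(y)$. The functions $\pi_{y_k}z_k$ are uniformly bounded, and their Laplacians are bounded as measures. They are therefore precompact in every $L^t$, $t<\infty$. Since $E(y_k)\to E(y)$ a.e., we have $G_{E(y_k)}\psi\to G_{E(y)}\psi$ uniformly for bounded $\psi$. Testing with $\psi$ identifies the limit as $\pi_yz$. The first convergence now follows because $G:L^{2N}\to C^1$ is compact.

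By (2.2) and (2.3), the same reasoning gives $(p_k-p)/t_k\to\pi_yz$ in every $L^t$. Finally, the functions

$$t_k^{-1}\big(P(p_k)-P(p)+\alpha^{-1}\iota_k(p_k-p)\big),\qquad t_k^{-1}(y_k^+-y^+)-E(y)z_k$$

are uniformly bounded. By piecewise linearity they vanish at almost every point for all large $k$. This proves the second convergence. $\square$

## 3. Generic regularity.

Regard $\bar\Omega$ as a subset of a large flat torus $\mathbb T$, with real orthonormal trigonometric basis $(e_k)_{k\in Z^N}$. With independent standard normal variables $\gamma_k$, let

$$\xi=\sum_k s_k\gamma_ke_k,\qquad s_k=(2+|k|)^{-N/2}\log^{-2}(2+|k|).\tag{3.1}$$

The block $2^j\le|k|<2^{j+1}$ has pointwise variance $O(j^{-4})$ and hence expected maximum norm $O(j^{-3/2})$. Thus $\xi$ is a centered Gaussian element of $C(\mathbb T)$.

THEOREM 3.1. *Fix all data except $f$, subject to the assumptions of section 1. Let $\mathcal O$ be the set of $f\in L^\infty(\Omega)$ for which every stationary point of (1.1) is regular and nondegenerate.*

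(i) *$\mathcal O$ is open. For $f\in\mathcal O$ there are only finitely many stationary points.*

(ii) *For every $f_0\in L^\infty(\Omega)$, almost surely $f_0+\xi\in\mathcal O$. Consequently $\mathcal O$ is dense and prevalent in $L^\infty(\Omega)$, and $\mathcal O\cap C^\infty(\bar\Omega)$ is dense in $C(\bar\Omega)$.*

Prevalence is meant in the sense of [13]: some compactly supported probability measure gives full mass to every translate of $\mathcal O$.

We begin with two tools. For $v\in C_c^\infty(\Omega)$ with Fourier coefficients $v_k$, let $\|v\|_H^2=\sum s_k^{-2}v_k^2$. Then $\|v\|_H\le C\|v\|_{C^N}$. If $v$ is supported in a ball of radius $\rho\le1/2$ and $|D^iv|\le\rho^{-i}$ for $0\le i\le N$, splitting the sum at $|k|=1/\rho$ gives

$$\|v\|_H\le C\log^2(1/\rho).\tag{3.2}$$

The events below are projections of Borel subsets of $C(\mathbb T)\times C^1(\bar\Omega)$, and so are universally measurable.

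LEMMA 3.2. *Let $V\subset C_c^\infty(\Omega)$ be a subspace of dimension $n$, and let $A$ be an event.*

(i) *Suppose that $\|\xi'-\xi\|_H\le t$ whenever $\xi,\xi'\in A$ and $\xi'-\xi\in V$. Then $\mathbb P(A\cap B)\le t^n\,\mathbb P(B)$ for every event $B$ invariant under translation by $V$.*

(ii) *If $A$ meets every translate of $V$ in a Lebesgue null set, then $\mathbb P(A)=0$.*

*Proof.* The norm $\|\cdot\|_H$ is the Cameron–Martin norm of $\xi$. Hence $\xi$ is the sum of a standard Gaussian vector in $(V,\|\cdot\|_H)$ and an independent remainder [4]. Condition on the remainder. For (i), note that a set of diameter $t$ in $R^n$ has Gaussian measure at most $t^n$. $\square$

Fix a cutoff $\zeta\in C_c^\infty(B_1(0))$ equal to $1$ near $0$. On $R^n$ we use the maximum norm.

LEMMA 3.3. *Let $0<\sigma\le1$, and let $X\subset\Omega$ be a finite set whose points have distance at least $\sigma$ from each other and from $\Gamma$. Let $x_0\in X$, $n=|X|+N$, and*

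$$Tz=(z|_X,\nabla z(x_0))\in R^n .$$

*There is a linear map $I:R^n\to C_c^\infty(\Omega)$ with $TI=\mathrm{Id}$ and*

$$\|ITz\|_{C^1}\le C_0\|z\|_{C^1}\quad(z\in C_0^1),\qquad\|Ic\|_{C^k}\le C_k\sigma^{-k}|c|\quad(k\ge1).$$

*The constants do not depend on $X$, $x_0$, or $\sigma$.*

*Proof.* Let $c=((c_x)_{x\in X},e)$. Prescribe the value $c_x$ on $\bar B_{\sigma/4}(x)$, and the value $0$ within distance $\sigma/4$ of $R^N\setminus\Omega$. This function has Lipschitz constant at most $4|c|/\sigma$, and at most $2\|\nabla z\|_\infty$ if $c=Tz$ with $z\in C^1_0$. Apply Whitney's linear extension operator, whose norm on bounded Lipschitz functions is independent of the closed set [19, Chap. VI, section 2]. Mollify with radius $\sigma/8$, and add $e\cdot(x-x_0)\,\zeta(8(x-x_0)/\sigma)$. $\square$

Until the proof of Theorem 3.1, fix $f_0$ and $M$. Call $\xi$ *admissible* if $\|f_0+\xi\|_{L^\infty(\Omega)}\le M$. A *state for $\xi$* is the state of a stationary point with source $f_0+\xi$. Let $\beta$ and $d$ be as in Lemma 2.1.

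For a large integer $j_0$, let $\Omega_0$ be the union of the closed dyadic cubes of side $2^{-j_0}$ that meet $\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)\ge4d\}$. It has distance at least $3d$ from $\Gamma$. A *cube of level* $j\ge j_0$ is a closed dyadic cube of side $2^{-j}$ in $\Omega_0$. Since $\Delta y$ is bounded, the interior log-Lipschitz estimate gives

$$\operatorname{osc}_Q\nabla y\le Cj2^{-j}\tag{3.3}$$

on such a cube $Q$. Call $Q$ *critical* for $y$ if $|\nabla y|\le j^22^{-j}$ at its center. By (3.3), if $j_0$ is large, then:

- a cube containing a zero of $\nabla y$ is critical;
- the parent of a critical cube of level $j>j_0$ is critical;
- on a noncritical cube of level $j$, some partial derivative satisfies $|\partial_iy|\ge2^{-j}$.

Let $n_j(y)$ be the number of critical cubes of level $j$.

LEMMA 3.4. *For almost every admissible $\xi$ there is an integer $L$ such that every state $y$ for $\xi$ satisfies*

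$$n_j(y)\le\Lambda_j:=\exp(L\log^2j)\qquad\text{for all }j\ge j_0.\tag{3.4}$$

*In particular, $\{y=0\}$ is null and $y$ solves (2.1).*

*Proof.* For large $j$ put $i=\lceil j/(1+\beta)\rceil$, $r=2^{-j}$, and $R=2^{-i}$, so that $R^{1+\beta}\le r$. Fix a cube $Q$ of level $i$ with center $x^*$, and let $B=B_{NR}(x^*)$.

*Step 1: a deterministic net.* Let $y$ be a state for an admissible $\xi$. Let $c_1,c_2$ be multiples of $r$ nearest to $p(x^*)$ and $y^+(x^*)$, and put

$$v=y-G\xi-G\big(f_0+P(c_1)-\lambda c_2\big).$$

By Lemma 2.1, $|\nabla v|\le C$ and $|\Delta v|\le CR^\beta$ on $B$. The Newtonian potential of $1_B\Delta v$ has gradient at most $CR^{1+\beta}\le Cr$. So on $B$ the field $\nabla v$ is within $Cr$ of a uniformly bounded harmonic vector field.

The cube $Q$ lies in the concentric ball of half the radius. There the harmonic field is within $r$ of its Taylor polynomial of degree $Cj$. These polynomial fields lie in a bounded subset of a space of dimension at most $Cj^N$, with the maximum norm on $Q$. That subset has an $r$-net with at most $\exp(Cj^{N+1})$ elements. There are only $O(r^{-2})$ pairs $(c_1,c_2)$.

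Hence there is a deterministic family $\mathcal F$ of at most $\exp(Cj^{N+1})$ continuous vector fields such that every state satisfies

$$|\nabla y-\nabla G\xi-F|\le Cr\quad\text{on }Q$$

for some $F\in\mathcal F$. Let $Z_F$ count the centers $x$ of cubes of level $j$ in $Q$ for which the event

$$A_x=\{|\nabla G\xi(x)+F(x)|\le2j^2r\}$$

occurs. Every state has at most $\max_FZ_F$ critical cubes of level $j$ in $Q$.

*Step 2: the tail of $Z_F$.* Let $x_1,\dots,x_k$ be distinct centers, and put $\rho=\min(R,\min_{l<k}|x_k-x_l|)\ge r$. Let $V$ consist of the functions

$$v_e=-\Delta\big(e\cdot(x-x_k)\,\zeta((x-x_k)/\rho)\big),\qquad e\in R^N .$$

Adding $v_e$ to $\xi$ changes $\nabla G\xi(x_k)$ by $e$ and leaves $\nabla G\xi(x_l)$ unchanged for $l<k$. By (3.2), $\|v_e\|_H\le Cj^2|e|/\rho$. Lemma 3.2 gives

$$\mathbb P(A_{x_1}\cap\dots\cap A_{x_k})\le(Cj^4r/\rho)^N\,\mathbb P(A_{x_1}\cap\dots\cap A_{x_{k-1}}).$$

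For fixed $x_1,\dots,x_{k-1}$,

$$\sum_{x_k}(r/\rho)^N\le1+\sum_{l<k}\ \sum_{x_k\ne x_l}\frac{r^N}{|x_k-x_l|^N}\le Ckj .$$

By induction, $\mathbb E\binom{Z_F}{k}\le m^k$ with $m=Cj^{4N+1}$. The binomial formula gives $\mathbb E(1+\frac1{2m})^{Z_F}\le2$, and therefore

$$\mathbb P(Z_F\ge j^{5N+3})\le2\exp(-j^{N+2}/C).$$

*Step 3: iteration.* Sum the last bound over $F$ and over the at most $C2^{Nj}$ cubes $Q$. The result is summable in $j$. Every critical cube of level $j$ lies in a critical cube of level $i$. By the Borel–Cantelli lemma, almost surely there is a threshold, independent of $y$, beyond which

$$n_j(y)\le j^{5N+3}\,n_{\lceil j/(1+\beta)\rceil}(y).$$

Iterating $O(\log j)$ times proves (3.4).

By (3.4), $\{\nabla y=0\}\cap\Omega_0$ is null. Outside $\Omega_0$, $y$ and $\nabla y$ have no common zero. Since $\nabla y=0$ a.e. on $\{y=0\}$, the zero set is null. $\square$

Now fix $L$. For a large integer $J$ put

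$$r=2^{-J},\qquad\ell=\lceil\log^3J\rceil,\qquad\sigma=2^{-\ell}.$$

The choice of $\ell$ ensures that, as $J\to\infty$,

$$J^2\Lambda_J\sigma\to0,\qquad\ell\Lambda_\ell=J^{o(1)}.\tag{3.5}$$

The next lemma supplies the determining nodes.

LEMMA 3.5. *Given $\varepsilon>0$, the following holds for all large $J$. Let $y$ be a state for an admissible $\xi$ that satisfies (3.4), and let $x_0$ be the center of a cube of level $J$. There is a set $X=X(y,x_0)$ as in Lemma 3.3, with $x_0\in X$, $X\setminus\{x_0\}\subset\sigma Z^N$, and $|X|\le\sqrt J$, such that*

$$\|\Theta(y+z)-\Theta(y)\|_{C^1}\le\sigma^{-1}\big(\max_X|z|+r^2\big)+\varepsilon\|z\|_{C^1}\tag{3.6}$$

*whenever $y+z$ is a state for some admissible $\xi'$.*

*Proof.* Let $\mathcal W_j$ consist of the noncritical cubes of level $j$ that have a critical parent; for $j=j_0$ take all noncritical cubes. Then $|\mathcal W_j|\le C\Lambda_j$. The families $\mathcal W_{j_0},\dots,\mathcal W_J$ and the critical cubes of level $J$ cover $\Omega_0$. Apply Lemma 2.2(ii) to these cubes and Lemma 2.2(iii) to $\Omega\setminus\Omega_0$. With Lemma 2.2(i) this gives

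$$\|\Theta(y+z)-\Theta(y)\|_{C^1}\le C\|z\|_\infty+C\sum_{j=j_0}^J\ \sum_{Q\in\mathcal W_j}j\max_Q|z|+CJ\Lambda_Jr^2.\tag{3.7}$$

Let $\tau$ be a small negative power of $2$, independent of $J$. Collect the following points:

- the points of $\tau Z^N\cap\Omega$;
- the points of $\max(\tau2^{-j},\sigma)Z^N\cap Q$, for $Q\in\mathcal W_j$ and $j\le\ell$;
- the vertices of the critical cubes of level $\ell$.

Delete those at distance less than $\sigma$ from $\{x_0\}\cup\Gamma$, and add $x_0$. The resulting set $X$ has at most $C_\tau\ell\Lambda_\ell\le\sqrt J$ points.

Let $D(x)=\operatorname{dist}(x,X\cup\Gamma)$. Then $D\le C(\tau+\sigma)$ on $\Omega$, and $D\le C(\tau2^{-j}+\sigma)$ on each $Q\in\mathcal W_j$. For $j>\ell$ the latter holds because $Q$ lies in a critical cube of level $\ell$. Since $z\in C^1_0$,

$$|z(x)|\le\max_X|z|+D(x)\|\nabla z\|_\infty .$$

Insert this into (3.7) and use $\sum_jj\Lambda_j2^{-j}<\infty$. The right-hand side of (3.7) is at most

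$$CJ^2\Lambda_J\big(\max_X|z|+r^2\big)+C(\tau+J^2\Lambda_J\sigma)\|z\|_{C^1},$$

where $C$ is independent of $\tau$ and $J$. Choose $\tau$ small and then $J$ large, using (3.5). $\square$

PROPOSITION 3.6. *For almost every admissible $\xi$, every state for $\xi$ is regular.*

*Proof.* Fix $L$. Let $A$ be the set of admissible $\xi$ having a state $y$ that satisfies (3.4) and has a point with $y=0$ and $\nabla y=0$. By Lemma 3.4 it suffices to prove $\mathbb P(A)=0$.

Such a point lies in $\Omega_0$. Let $x_0$ be the center of a cube of level $J$ containing it. By (3.3),

$$|y(x_0)|\le CJr^2,\qquad|\nabla y(x_0)|\le CJr.\tag{3.8}$$

Apply Lemma 3.5 with $\varepsilon=1/(2+2C_0)$. Fix possible values of $x_0$ and $X$, with the corresponding $T$, $I$, and $n$. Fix also a cube $S\subset R^n$ of side $r^2$. Let $A(x_0,X,S)$ be the set of admissible $\xi$ having a state $y$ that satisfies (3.4), $X(y,x_0)=X$, and $Ty\in S$.

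We use Lemma 3.2 with the $n$-dimensional space $V=\Delta I(R^n)$. Suppose that $\xi$ and $\xi'=\xi-\Delta Ic$ belong to $A(x_0,X,S)$, with states $y$ and $y'$. Put $z=y'-y$ and $\theta=\Theta(y')-\Theta(y)\in C^1_0$. Equation (2.1) gives $z=\theta+Ic$, and hence

$$c=Tz-T\theta,\qquad z=ITz+(\theta-IT\theta).\tag{3.9}$$

Since $|Tz|\le r^2$, we have $\|z\|_{C^1}\le Cr^2/\sigma+(1+C_0)\|\theta\|_{C^1}$. Substituting into (3.6) and absorbing the last term yields $\|\theta\|_{C^1}\le Cr^2/\sigma$. Thus $|c|\le Cr^2/\sigma$ and $\|\xi'-\xi\|_H\le Cr^2\sigma^{-N-3}$. Therefore

$$\mathbb P\big(A(x_0,X,S)\big)\le(Cr^2\sigma^{-N-3})^n .$$

It remains to count. By (3.8), $Ty$ lies in a fixed box with one side $CJr^2$, $N$ sides $CJr$, and all other sides bounded. This box is covered by at most $(C/r^2)^nJ^{N+1}r^{N+2}$ cubes $S$. There are at most $Cr^{-N}$ choices of $x_0$ and, for each, at most $(C\sigma^{-N})^{\sqrt J}$ choices of $X$. Since $n\le\sqrt J+N$,

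$$\mathbb P(A)\le 4^{-J}J^{N+1}\exp\big(C\sqrt J\log^3J\big).$$

The right-hand side tends to zero as $J\to\infty$. $\square$

Next we obtain strict complementarity for the control bounds.

LEMMA 3.7. *For almost every $\xi$, the set $\mathcal S(y)$ has a single element for every KKT point with source $f_0+\xi$.*

*Proof.* For each measurable $\psi$ there is a measurable function $\psi^\Delta$ such that $\Delta v=\psi^\Delta$ a.e. on $\{v=\psi\}$, for every $v\in W^{2,2}(\Omega)$. Indeed, two $W^{2,2}$ functions have the same Laplacian a.e. where they agree, and countably many sets $\{v=\psi\}$ exhaust the essential union of all of them.

Suppose $b$ is finite, and put $\psi=\alpha(u_d-b)$. For $i=0,1$, the adjoint equation gives

$$y=\psi_i:=y_d-\psi^\Delta+\lambda i\psi\quad\text{a.e. on }\{p=\psi,\ E(y)=i\}.$$

On the same set the state equation gives $\xi=-\psi_i^\Delta+\lambda\psi_i^+-b-f_0$ a.e. The right-hand side depends on neither $\xi$ nor the KKT point. Each $\xi(x)$ has a density, so by Fubini's theorem this equality almost surely holds only on a null set. Hence $\{p=\psi\}$ is null. The lower bound is treated in the same way. $\square$

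PROPOSITION 3.8. *For almost every $\xi$, every regular stationary point with source $f_0+\xi$ is nondegenerate.*

*Proof.* The regular functions are covered by countably many balls $\mathcal N$ from Lemma 2.3. Fix one. By Lemma 3.7 we need only exclude states in the set

$$\mathcal B=\{y\in\mathcal N\mid\mathcal S(y)=\{\iota\}\text{ and }\mathrm{Id}-K_{y,\iota}\text{ is not injective}\}.$$

Apply Lemma 3.3 to the set of all points of $\sigma Z^N\cap\Omega$ at distance at least $\sigma$ from $\Gamma$, with any choice of $x_0$. Then $\|\theta-IT\theta\|_\infty\le C\sigma\|\theta\|_{C^1}$ for $\theta\in C^1_0$. Fix $\sigma$ so small that the product of this factor $C\sigma$ and the constant of Lemma 2.3(i) is at most $1/2$.

Fix $\xi_0$. Let $\mathcal Y$ be the set of $y\in\mathcal B$ that solve (2.1) with source $f_0+\xi_0-\Delta Ic$ for some $c=c(y)$. Identities (3.9) hold for differences of elements of $\mathcal Y$. They give first $\|z\|_\infty\le C|Tz|$, and then

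$$\|y'-y\|_{C^1}+|c(y')-c(y)|\le C|Ty'-Ty|\qquad(y,y'\in\mathcal Y).$$

So $c(y)=\Phi(Ty)$ for a Lipschitz map $\Phi$, which we extend to $R^n$.

Let $Ty$ be a density point of $T\mathcal Y$ at which $\Phi$ is differentiable, and write $K=K_{y,\iota}$. For each $w\in R^n$ there are $y_k\in\mathcal Y$ and $t_k\downarrow0$ with $(Ty_k-Ty)/t_k\to w$. The quotients $(y_k-y)/t_k$ are bounded in $C^1$, so a subsequence converges uniformly to some $z$. By Lemma 2.3(ii),

$$z-Kz=I\,\Phi'(Ty)w .$$

Suppose $\Phi'(Ty)$ were invertible. Then the range of $\mathrm{Id}-K$ on $C(\bar\Omega)$ would contain $I(R^n)$. The operator $\mathrm{Id}-K+ITK$ is onto, because $\|K-ITK\|\le1/2$. Hence $\mathrm{Id}-K$ would be onto. As $K$ is compact, it would also be injective, contradicting $y\in\mathcal B$.

Thus $\det\Phi'=0$ a.e. on $T\mathcal Y$. By the area formula $\Phi(T\mathcal Y)$ is null, and Lemma 3.2(ii) applies. $\square$

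*Proof of Theorem 3.1.* (i) Suppose that $f_k\to f\in\mathcal O$, and that $y_k$ is a stationary state for $f_k$ that is irregular or degenerate. By Lemma 2.1 we may assume $y_k\to y$ in $C^1$, where $y$ is a stationary state for $f$. Then $y_k$ is regular for large $k$, so $z_k=K_{y_k,\iota_k}z_k$ for some $\iota_k\in\mathcal S(y_k)$ and $\|z_k\|_\infty=1$. By Lemma 2.3, a subsequence converges to a nonzero solution of $z=K_{y,\iota}z$. This contradiction shows that $\mathcal O$ is open.

If $f\in\mathcal O$ had infinitely many stationary points, there would be stationary states $y_k\to y$ in $C^1$ with $y_k\ne y$. By (2.1) and Lemma 2.3, a subsequence of $(y_k-y)/\|y_k-y\|_\infty$ would again converge to a nonzero solution of $z=K_{y,\iota}z$.

(ii) Apply Propositions 3.6 and 3.8, with $M=1,2,\dots$. Density follows because $\mathbb P(\|\xi\|_\infty<\delta)>0$ for every $\delta>0$. For prevalence, condition the law of $\xi$ on a compact set of positive measure. The last assertion follows from the continuity of $\xi$ and the openness of $\mathcal O$. $\square$

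## 4. Optimality conditions.

Let $(\bar y,\bar p,\bar\chi)$ be a stationary point with control $\bar u$, and put $\omega=\bar p+\alpha(\bar u-u_d)$. For $u\in U$ with state $y$, testing the adjoint equation with $y-\bar y$ gives

$$\mathcal J(u)-\mathcal J(\bar u)=(\omega,u-\bar u)+\tfrac12\|y-\bar y\|^2+\tfrac\alpha2\|u-\bar u\|^2-\lambda\int_\Omega\bar p\,(y^+-\bar\chi y)\,dx.\tag{4.1}$$

This is the continuous form of the computation in [6, Theorem 3.2]. There the last term vanishes near a point of differentiability. Here it produces the surface term found in [15]. At a regular point define

$$\mathcal C=\{v\in L^2(\Omega)\mid v\ge0\text{ on }\{\bar u=a\},\ v\le0\text{ on }\{\bar u=b\},\ \omega v=0\}.$$

With $z_v=G_{E(\bar y)}v$, the second order test is

$$\mathcal Q(v):=\|z_v\|^2+\alpha\|v\|^2-\lambda\int\bar p\,z_v^2\,d\mu_{\bar y}>0\qquad\text{for all }v\in\mathcal C\setminus\{0\}.\tag{4.2}$$

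THEOREM 4.1. *Let $f\in\mathcal O$. Every local minimizer is the control of one of the finitely many KKT points. If $N\le3$, the following are equivalent for $\bar u\in U$:*

1. *$\bar u$ is an $L^2$-local minimizer.*
2. *$\bar u$ is the control of a KKT point satisfying (4.2).*
3. *There is $c>0$ with $\mathcal J(u)\ge\mathcal J(\bar u)+c\|u-\bar u\|^2$ for all $u\in U$ near $\bar u$ in $L^2$.*

*Proof.* The first assertion follows from Lemma 2.1(iii) and Theorem 3.1.

Let $N\le3$, let $\bar u$ be the control of a KKT point, and let $u_k=\bar u+t_kv_k\in U$ with $t_k\downarrow0$ and $v_k\rightharpoonup v$ in $L^2$. The states satisfy $z_k:=(y_k-\bar y)/t_k=G_{\chi_k}v_k$, where $0\le\chi_k\le1$ and $\chi_k\to E(\bar y)$ a.e. Hence $z_k\to z_v$ uniformly.

The function $R(s,w)=(s+w)^+-1_{\{s>0\}}(s+w)$ is positively homogeneous, vanishes for $|s|>|w|$, and satisfies $\int R(s,w)\,ds=w^2/2$. By the coarea formula,

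$$t_k^{-2}\int_\Omega\bar p\,R(\bar y,t_kz_k)\,dx=\int\!\!\int\bar p\,R(s,z_k)\,d\mu_{\bar y-t_ks}\,ds\ \to\ \frac12\int\bar p\,z_v^2\,d\mu_{\bar y}.$$

So (4.1) becomes

$$\mathcal J(u_k)-\mathcal J(\bar u)=t_k(\omega,v_k)+\tfrac12t_k^2\big(\mathcal Q(v)+\alpha\|v_k\|^2-\alpha\|v\|^2+o(1)\big).\tag{4.3}$$

Assume 1. The directions $v\in\mathcal C$ with $\bar u+tv\in U$ for small $t>0$ are dense in $\mathcal C$, so (4.3) gives $\mathcal Q\ge0$ on $\mathcal C$. If $\mathcal Q(v)=0$ for some $v\in\mathcal C$, then $v$ minimizes $\mathcal Q$ on $\mathcal C$. It is therefore the projection of $-\pi_{\bar y}z_v/\alpha$ onto $\mathcal C$. This projection acts pointwise, so $v=-\iota\,\pi_{\bar y}z_v/\alpha$ for some $\iota\in\mathcal S(\bar y)$. Then $z_v=K_{\bar y,\iota}z_v$, and nondegeneracy gives $v=0$. This proves 2.

Assume 2, and suppose that 3 fails. Then there is a sequence as above with $\|v_k\|=1$ and $\mathcal J(u_k)-\mathcal J(\bar u)\le o(t_k^2)$. Since $\omega v_k\ge0$, (4.3) gives $v\in\mathcal C$ and $\mathcal Q(v)+\alpha(1-\|v\|^2)\le0$. This is impossible by (4.2). Finally, 3 implies 1. $\square$

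THEOREM 4.2. *Let $f\in\mathcal O$.*

(i) *There is a constant $C$ such that for every $\eta\in[0,1]$ and every $\eta$-stationary point $(y,p,\chi)$, some KKT point satisfies*

$$\|y-\bar y\|_{C^1}+\|p-\bar p\|_\infty\le C\eta .$$

(ii) *Started sufficiently close in $C^1$ to a KKT state $\bar y$, the iteration*

$$y_{k+1}=y_k-(\mathrm{Id}-K_{y_k,\iota_k})^{-1}\big(y_k-\Theta(y_k)-Gf\big),\qquad\iota_k\in\mathcal S(y_k),$$

*is well defined and converges superlinearly to $\bar y$ in $C^1$.*

*Proof.* (i) Otherwise there are $\eta_k$-stationary points whose distances $d_k$ to the KKT set exceed $k\eta_k$. By Lemma 2.1, $\eta_k\to0$, and we may assume that they converge to a KKT point with state $\bar y$. The function $\chi_k-E(y_k)$ is supported in $\{|y_k|\le\eta_k\}$. Lemma 2.2(iii) therefore gives

$$\|p_k-p(y_k)\|_\infty+\|y_k-\Theta(y_k)-Gf\|_{C^1}\le C\eta_k .$$

Put $t_k=\|y_k-\bar y\|_\infty$. By Lemma 2.3(i),

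$$d_k\le\|y_k-\bar y\|_{C^1}+\|p_k-\bar p\|_\infty\le C(t_k+\eta_k).$$

Hence $t_k>0$ and $\eta_k=o(t_k)$. By Lemma 2.3(ii), a subsequence of $(y_k-\bar y)/t_k$ converges to a nonzero solution of $z=K_{\bar y,\iota}z$, a contradiction.

(ii) Apply Lemma 2.3(ii) to sequences with $\|z_k\|_{C^1}=1$, which have uniformly convergent subsequences. With nondegeneracy and the Fredholm alternative, this shows that $\mathrm{Id}-K_{y,\iota}$ has a uniformly bounded inverse on $C^1$ for $y$ near $\bar y$ and $\iota\in\mathcal S(y)$. It also shows that

$$\|\Theta(y)-\Theta(\bar y)-K_{y,\iota}(y-\bar y)\|_{C^1}=o(\|y-\bar y\|_{C^1}).$$

As in the usual semismooth Newton argument [7], these two facts give $\|y_{k+1}-\bar y\|_{C^1}=o(\|y_k-\bar y\|_{C^1})$. $\square$

For instance, if $y^+$ in (1.1) is replaced by $m_\epsilon(y)$ from the proof of Lemma 2.1, every stationary point of the smoothed problem is $O(\epsilon)$-stationary. For $f\in\mathcal O$, its control is therefore within $O(\epsilon)$ in $L^\infty$ of one of finitely many KKT controls.

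The last result shows that perturbations small in $C^2$ cannot replace (3.1). It uses a local energy method of the kind described in [1].

*Example 4.3.* Let $B_R$ be a ball with closure in $\Omega$, and take $g=1$, $u_d=0$, $a=-\infty$. Choose a smooth $\bar y\ge0$ that vanishes on $B_R$ and equals $1$ on $\Gamma$. Let $\bar\chi=1/2$ on $\{\bar y=0\}$ and $\bar\chi=1$ elsewhere. Put

$$\bar p=-G1,\qquad\bar u=-\bar p/\alpha,\qquad\bar f=-\Delta\bar y+\lambda\bar y-\bar u,\qquad y_d=\bar y+\Delta\bar p-\lambda\bar\chi\bar p,$$

and let $b$ be a constant larger than $\max\bar u$. *For all $f$ sufficiently close to $\bar f$ in $C^2(\bar\Omega)$, every global minimizer has $y=0$ on $B_{R/2}$ and is not the control of a KKT point.*

To prove this, note that $(\bar y,\bar p,\bar\chi)$ is stationary for $\bar f$. Since $\bar p\le0$ and $y^+\ge\bar\chi y$, (4.1) shows that $\bar u$ is the unique global minimizer. By Lemma 2.1, the stationary points of global minimizers converge to $(\bar y,\bar p)$ in $C^1\times C$ as $f\to\bar f$. In particular, the bound $b$ is inactive.

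On $B_R$ put $w=-\Delta y+\lambda y^+=(f-\bar f)-(p-\bar p)/\alpha$. The adjoint equations give

$$-\Delta w=\frac\lambda\alpha\Big(\chi-\frac12\Big)\bar p+o(1)\quad\text{in }L^\infty(B_R)\tag{4.4}$$

as $f\to\bar f$ in $C^2$. Thus $-y\Delta w\le-c|y|$ on $B_R$ for some $c>0$.

Let $R/2\le\rho-h<\rho\le R$, and let $\varphi$ be a standard cutoff between $B_{\rho-h}$ and $B_\rho$. Multiply the last inequality by $\varphi^4$, integrate by parts, and use Young's inequality:

$$\tfrac12\int\varphi^4w^2+c\int\varphi^4|y|\le Ch^{-2}\int\varphi^2|\nabla y|^2+Ch^{-4}\int_{B_\rho}y^2 .$$

Testing the definition of $w$ with $\varphi^2y$ gives

$$\int\varphi^2|\nabla y|^2\le2\int\varphi^2|yw|+Ch^{-2}\int_{B_\rho}y^2 .$$

Together these imply $e(\rho-h)\le Ch^{-4}\int_{B_\rho}y^2$, where $e(\rho)=\int_{B_\rho}|y|$. Since $y$ is bounded in $C^1$, we have $\max_{B_\rho}|y|\le Ce(\rho)^{1/(N+1)}$. Hence

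$$e(\rho-h)\le Ch^{-4}e(\rho)^{1+1/(N+1)}.$$

As $e(R)$ is small, iteration along $\rho_k=R(1+2^{-k})/2$ gives $e(R/2)=0$.

On $B_{R/2}$ we now have $w=0$, so (4.4) gives $\chi=1/2+o(1)$, whereas $E(y)=0$. No other multipliers are possible, because $u$ determines $p=-\alpha u$, and $p\ne0$ on this ball determines $\chi$. $\square$

## 5. Final remarks.

Under the assumptions of section 1 and for generic sources, the differentiability hypothesis of [6] and level set hypotheses of the type used in [14, 15] hold at every stationary point of (1.1). The necessity statement of [6] therefore carries over to function space with no condition on the solution. For $N\le3$, sufficiency carries over exactly when (4.2) holds, for example when $\bar p\le0$ on the zero set of the state.

We have not treated $N=1$ or $g\equiv0$. In the latter case $\nabla y$ vanishes wherever the normal derivative changes sign, so (1.3) would have to be replaced by an interior condition. We have also not shown that perturbing $y_d$ alone suffices when $u_d=f=0$. Finally, regularity is generic in $C(\bar\Omega)$ and need not be generic in $C^2(\bar\Omega)$; the Hölder spaces in between remain open.
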